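\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\MSC}{\mathcal M}
\newcommand{\Qs}{Q_{\mathrm{sgn}}}
\newcommand{\Ql}{Q_{\mathrm{loc}}}

\title{Sign-based localisation with an unknown aspect:\\
minimax complexity in high dimension\\ and a sharp defect threshold for Rprop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function has sign defect $\theta<1$ if a partial derivative has the correct
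sign whenever the weighted error in its coordinate exceeds $\theta$ times the
largest weighted error. With known weights, greedy box splitting reaches
relative accuracy $\eps$ after $O((1-\theta)^{-1}\log(1/\eps))$ sign vectors.
We determine the cost of not knowing the weights. If they are only known to lie
in $[1,W]$, and if $\theta\ge1/2$ and $\eps\le10^{-3}$, the minimax number of
queries has order
\[
 Q_*=\frac{\log(1+(1-\theta)W)}{(1-\theta)^2}\,\log\frac1\eps
\]
in every dimension $n\ge Q_*$. In smaller dimensions it is $n$ up to a
logarithmic factor. The upper bounds are deterministic and use signs alone. The
lower bound holds for randomised methods with any local oracle, so function
values and derivatives of all orders do not help. For sign queries it persists
on smooth strongly convex functions of unrestricted condition number. We also
analyse iRprop$^-$, with no step cap and with zero derivatives resolved to
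$\pm1$. With its default factors it converges for all weights when
$\theta<2105/4697$, and for every larger defect it diverges on some strongly
convex function. With increase factor $1+(1-\theta)/16$ and a step floor, it
needs $O(Q_*)$ queries whenever $W\ge(1-\theta)^{-2}\eps^{-1}$, without knowing
$W$.

\medskip\noindent\textbf{Keywords}\enspace Sign-based optimisation $\cdot$
Oracle complexity $\cdot$ Weighted maximum norm $\cdot$ Rprop $\cdot$ Global
optimisation

\noindent\textbf{Mathematics Subject Classification (2020)}\enspace
90C26 $\cdot$ 90C60 $\cdot$ 65K05
\end{abstract}

\section{Introduction}\label{sec:intro}

A sign tells a coordinate which way to move, but not how far. In the greedy box
splitting of Anikin, Gornov, Zarodnyuk and Gasnikov~\cite{AGZG}, the relative
step lengths come from a positive vector $w$, the aspect of the box. Write
\[
 u_i=(x_i-x_i^*)/w_i,\qquad M(x)=\|x-x^*\|_{\infty,w}=\max_i|u_i|.
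\]
Their defect class $\MSC_w(\theta,x^*)$, taken here on all of $\R^n$, consists
of the differentiable functions for which
\begin{equation}\label{eq:class}
 |u_i|>\theta M(x)\quad\Longrightarrow\quad u_i\,\partial_if(x)>0 .
\end{equation}
For $\theta<1$ such a function has the unique minimiser $x^*$, although it need
not be convex. Box splitting with aspect $w$ reduces a bound on $M$ by the
factor $(1+\theta)/2$ per sign vector~\cite{AGZG}.

This guarantee requires the user to know $w$. For a quadratic, an optimal
aspect is a Perron vector computed from the Hessian. A method that sees only
signs is not given this vector. We ask how many queries are needed when a valid
aspect exists but is unknown, and whether a richer oracle reduces their number.

\subsection{How one coordinate hides another}
Take $w=(1,W)$ with $W$ large, $x^*=(0,W)$, and
\[
 f(x)=\tfrac12\bigl(u_1^2+2\theta u_1u_2+u_2^2\bigr)\in\MSC_w(\theta,x^*),
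 \qquad 0<\theta<1 .
\]
At the origin both partial derivatives are negative. At a trial point $(t,t)$
with $1/\theta<t<W$ both are positive. A spherical quadratic centred at $(1,1)$
gives the same answers. Yet the second coordinate has covered only the fraction
$t/W$ of its way: the overshoot of the first coordinate has reversed its sign.

In the plane one can remove this ambiguity by moving one coordinate at a time.
In high dimension that is too slow. Many coordinates must lengthen their steps
together, and they must do so slowly enough that none hides the others. We show
that this cost is unavoidable and recurs at every scale.

\subsection{Main results and their limits}
Put $\delta=1-\theta$. An \emph{instance} is a triple $(f,x^*,w)$ with
\[
 f\in\MSC_w(\theta,x^*),\qquad w\in[1,W]^n,\qquad M(0)\le1 .
\]
A method knows $n,\theta,W,\eps$ and must return $\hat x$ with
$M(\hat x)\le\eps$. Let $\Qs$ be the smallest worst-case number of sign-vector
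queries of a deterministic method. Let $\Ql$ be the smallest budget of a
randomised method that receives the whole germ of $f$ at each query point and
succeeds on every instance with probability at least $2/3$.

\begin{theorem}[minimax complexity]\label{th:main}
There are absolute constants $c,C>0$ such that, for $n\ge1$,
$1/2\le\theta<1$, $W\ge1$ and $0<\eps\le10^{-3}$,
\[
 c\min\{n,Q_*\}\le\Ql\le\Qs\le
 C\min\Bigl\{n\log\frac{\log(eW)}{\delta\eps},\,Q_*\Bigr\},
 \qquad Q_*=\frac{\log(1+\delta W)}{\delta^2}\log\frac1\eps .
\]
In particular, both complexities have order $Q_*$ when $n\ge Q_*$.
\end{theorem}

In high dimension, an unknown aspect therefore multiplies the cost
$\delta^{-1}\log(1/\eps)$ of box splitting by $\delta^{-1}\log(1+\delta W)$.
This factor is linear in $W$ up to $W\approx1/\delta$ and logarithmic
afterwards. It is paid for every digit of accuracy, so it cannot be confined to
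an initial stage that estimates $w$. On this class, gradient signs are as
useful in the worst case as all local information together.

The bound is also attained by a method in everyday use. We find the defect at
which Rprop loses global convergence (Theorem~\ref{th:threshold}). With a small
increase factor and a step floor, Rprop needs $O(Q_*)$ queries when
$W\ge\delta^{-2}\eps^{-1}$ (Theorem~\ref{th:rprop-rate}). These two results
concern the variant iRprop$^-$ under the conventions of Sect.~\ref{sec:rprop}.

All oracles here are exact, and the constants in Theorem~\ref{th:main} are not
optimised. The lower bound for arbitrary local oracles uses nonconvex
functions. Its strongly convex version is for sign queries only.

\subsection{Relation to earlier work}
The class~\eqref{eq:class} and its known-aspect upper bound are
from~\cite{AGZG}. The lower bounds there concern $\theta=0$. That paper asks for
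the oracle complexity at positive defect, and for a way to learn a certificate
while localising. We treat both questions in the noiseless setting, with the
aspect as the unknown certificate.

Weighted maximum norms are classical in the theory of parallel
iterations~\cite{BT}. There one iterates a contraction, and the weights appear
only in the analysis. For contractions of the ordinary maximum norm, Chen, Li
and Yannakakis obtained polynomial query bounds from balanced query
points~\cite{CLY24}; see also~\cite{CLY26,FH26}. Our bound for small dimensions
combines their idea with the edge-cutting potential of Golovin, Krause and
Ray~\cite{GKR}. Local oracles and large-scale lower bounds go back to Nemirovski
and Yudin~\cite{NY}, and locality-preserving smoothing is used in~\cite{GN}. Our
smooth norm adapts the randomly rescaled maximum of~\cite{AGZG}.

Rprop was introduced by Riedmiller and Braun~\cite{RB}, and iRprop$^-$ by Igel
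and H\"usken~\cite{IH}. Convergence has been studied for modifications that use
a line search~\cite{AMV} or gradient magnitudes~\cite{KNS}. Bailey~\cite{Bailey}
describes ways in which Rprop and such modifications can fail. We know of no
earlier sharp threshold or minimax result for Rprop on the defect class.

Section~\ref{sec:upper} gives the upper bounds in Theorem~\ref{th:main}, and
Sect.~\ref{sec:lower} gives the lower bound. Section~\ref{sec:rprop} treats
Rprop. The longer proofs are in the appendices.

\section{Oracles, sweeps and upper bounds}\label{sec:upper}

\subsection{Notation and oracles}
A sign query at $x\in\R^n$ returns $\sgn\nabla f(x)\in\{-1,0,1\}^n$. An oracle
is \emph{local} if it gives the same answer at $x$ for any two functions that
agree near $x$. The germ of $f$ at $x$ determines every such answer. Methods
are assumed measurable, and logarithms are natural.

We use~\eqref{eq:class} in the following form. If $s\in\{-1,1\}$ and
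$s\,\partial_if(x)\ge0$, then
\begin{equation}\label{eq:band}
 s\,u_i\ge-\theta M(x).
\end{equation}

\subsection{Distance travelled as a certificate}
Suppose that $M\le R$ and that coordinate $i$ has moved a distance $t$ without
violating this bound. Then $w_i\ge t/(2R)$. A coordinate that has travelled far
has thus shown that it can afford a long step. Algorithm~\ref{alg:sweep} uses
only this observation. We call one pass through its outer loop a \emph{sweep}.

\begin{algorithm}[htbp]
\caption{\textsc{Sign-Sweep}$(\theta,W,\eps)$}\label{alg:sweep}
\begin{algorithmic}[1]
\State $\alpha\gets\delta/4$,\quad
 $J\gets\lceil\log(1+\alpha W)/\log(1+\alpha)\rceil$,\quad
 $x\gets0$,\quad $R\gets1$
\While{$R>\eps$}
 \For{$j=0,\dots,J-1$}
  \State query $s^{(j)}=\sgn\nabla f(x)$
  \State $x_i\gets x_i-\alpha R(1+\alpha)^js_i^{(j)}$ for every $i$ with
   $s_i^{(0)}=\dots=s_i^{(j)}$
 \EndFor
 \State $R\gets(1-\alpha)R$
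\EndWhile
\State \Return $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[localisation without the aspect]\label{th:sweep}
Let $0\le\theta<1$, $W\ge1$ and $0<\eps<1$. On every instance,
Algorithm~\ref{alg:sweep} maintains $M(x)\le R$. It makes at most
$J\lceil4\delta^{-1}\log(1/\eps)\rceil$ queries, with $O(n)$ operations per
query.
\end{theorem}
\begin{proof}
Consider a sweep in which $M\le R$ has held up to query $j$. Suppose coordinate
$i$ moves at this query, say to the right. It has already travelled
$t=R((1+\alpha)^j-1)$ to the right, and $t\le2w_iR$. Its step is therefore
$\alpha(R+t)\le3\alpha w_iR$. By~\eqref{eq:band} it starts from
$u_i\le\theta R$, so it ends at
\[
 u_i\le(\theta+3\alpha)R=(1-\alpha)R .
\]
Hence $M\le R$ throughout the sweep.

It remains to bound the final value of such a coordinate from below. If it
stopped early, its derivative was then nonnegative, and $u_i\ge-\theta R$.
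Otherwise it travelled $R((1+\alpha)^J-1)\ge\alpha WR$, and
$u_i\ge-(1-\alpha)R$. A coordinate that never moved had zero derivative, so
$|u_i|\le\theta R$. Thus the sweep ends with $M\le(1-\alpha)R$.
\end{proof}

Since $J=O(\delta^{-1}\log(1+\delta W))$, this proves $\Qs\le CQ_*$ in
Theorem~\ref{th:main}. For $W=1$ a sweep is a single step. Apart from the
treatment of zeros, the rule is then box splitting with contraction
$1-\delta/4$.

\subsection{Small dimensions}
When $n$ is small, one can search for the target and the aspect jointly.

\begin{proposition}[a dimension-dependent bound]\label{prop:lowdim}
For $0\le\theta<1$, $W\ge1$ and $0<\eps\le1/2$,
\[
 \Qs=O\Bigl(n\log\frac{\log(eW)}{\delta\eps}\Bigr).
\]
\end{proposition}
The proof is in Appendix~\ref{app:lowdim}. It bounds the number of queries
only; the method is not computationally efficient.

\section{A lower bound for every local oracle}\label{sec:lower}

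\begin{theorem}[lower bound]\label{th:lower}
Let $n\ge1$, $1/2\le\theta<1$, $W\ge1$ and $0<\eps\le10^{-3}$. Suppose a
randomised method makes at most $T$ queries to a local oracle. Suppose that on
every instance with $f\in C^\infty$ it returns, with probability at least
$2/3$, a point satisfying
\begin{equation}\label{eq:weak}
 \|\hat x-x^*\|_\infty\le\eps W .
\end{equation}
Then $T\ge c\min\{n,Q_*\}$ for an absolute $c>0$. For the sign oracle the
conclusion remains true if $f$ is also required to be strongly convex with
Lipschitz gradient.
\end{theorem}

Condition~\eqref{eq:weak} follows from $M(\hat x)\le\eps$, so this completes
Theorem~\ref{th:main}.

\begin{remark}[unweighted accuracy]
The result is not an effect of measuring the error in an unknown norm. Suppose
that $\|x^*\|_\infty\le1$ and that the goal is $\|\hat x-x^*\|_\infty\le\eps$.
After a dilation, Theorem~\ref{th:lower} gives the same lower bound.
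Algorithm~\ref{alg:sweep} with accuracy $\eps/W$ matches it when
$\eps\le1/W$ and $n\ge Q_*$.
\end{remark}

\subsection{Switching by the distance to the target}
The hard functions pass from one separable function to another as $M$
decreases. For this we need a smooth substitute for $M$. Let $Z_1,\dots,Z_n$ be
independent, with a common $C^\infty$ density supported in $[1,e^\eta]$, and put
\begin{equation}\label{eq:N}
 N(x)=\E\max_iZ_i|u_i| .
\end{equation}
This is a norm of $u$, nondecreasing in each $|u_i|$, and
$M\le N\le e^\eta M$. A coordinate with $|u_i|<e^{-\eta}M(x)$ never attains the
maximum, so $N$ does not depend on it near $x$. In the logarithms of the other
$|u_i|$, the function $N$ is a convolution with a smooth compactly supported
kernel. Hence $N$ is $C^\infty$ away from $x^*$.

Put $\gamma=1/\theta$. Fix a smooth nonincreasing function $\chi$ that equals
$1$ on $(-\infty,1]$ and $0$ on $[\gamma,\infty)$.

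\begin{lemma}[switching]\label{lem:glue}
Let $0<\eta\le\delta/4$ and $r_1>\dots>r_K>r_{K+1}=0$. Let $H_0,\dots,H_K$ be
$C^\infty$ functions with bounded Hessians $\nabla^2H_k\succeq I$. Assume that
$H_k$ satisfies~\eqref{eq:class} wherever $N>r_{k+1}$. If
$A\ge H_k-H_{k-1}$ on $\{N\le\gamma r_1\}$ for all $k$, then
\begin{equation}\label{eq:f}
 f=H_0+\sum_{k=1}^K\chi(N/r_k)\,(H_k-H_{k-1}-A)
\end{equation}
is a $C^\infty$ member of $\MSC_w(\theta,x^*)$. Moreover, some strongly convex
$C^\infty$ function with Lipschitz gradient has the same gradient signs as $f$
at every point.
\end{lemma}
The proof is in Appendix~\ref{app:lower}. By the last assertion, the strongly
convex part of Theorem~\ref{th:lower} follows once the first part is proved for
functions of the form~\eqref{eq:f}.

\subsection{Sleepers and decoys}\label{sec:instance}
Set
\[
 \lambda=\log\gamma\in[\delta,2\delta],\qquad \tau=1+\delta W/4,\qquad
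 \Lambda=\log\tau,\qquad R_p=\theta^{7p}.
\]
Let $P$ and $m$ be positive integers with $R_P\ge4\eps$ and
$m\le\Lambda/\lambda$. The second condition forces $W\ge4$, and so $\tau\le W$.
Split $n=mP$ coordinates into groups $G_1,\dots,G_P$ of size $m$, and take
$\eta=\min\{\delta/4,\Lambda/n\}$.

In each group choose one index uniformly and call it the \emph{sleeper}. The
other indices are \emph{decoys}. Every index $i$, whatever its role, receives a
uniform $\omega_i\in[0,1]$ and a uniform sign $\sigma_i$. All these choices are
independent. For $i\in G_p$ put $t_i=\tau^{\omega_i}$, $y_i=(t_i-1)R_p$,
$S_p=\gamma^5WR_p$, and
\[
 (w_i,x_i^*)=\begin{cases}(W,\ S_p)&\text{for the sleeper},\\
 (t_i,\ \sigma_iR_p)&\text{for a decoy}.\end{cases}
\]
Then $w\in[1,W]^n$ and $M(0)=\theta^2$.

Fix smooth convex functions $\phi_p$ with bounded second derivative, such that
$\phi_p=0$ on $(-\infty,0]$ and $\phi_p'(\delta R_p)\ge S_p$. A coordinate
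$i\in G_p$ has three profiles:
\[
 \begin{array}{ll}
 \text{dormant:}&\tfrac12x_i^2,\\[2pt]
 \text{active:}&\tfrac12(x_i-S_p)^2+
   \phi_p(x_i-y_i)\,\mathbf1\{i\text{ is a decoy}\},\\[2pt]
 \text{true:}&\tfrac12(x_i-x_i^*)^2.
 \end{array}
\]
Each $H_k$, $0\le k\le2P$, is a sum of one profile per coordinate. In $H_{2p}$
the groups $G_1,\dots,G_p$ are true and the others dormant. The function
$H_{2p-1}$ differs from $H_{2p}$ only in that $G_p$ is active. The switching
levels are
\[
 r_{2p-1}=\gamma^7R_p,\qquad r_{2p}=\gamma^3R_p .
\]

We check the hypothesis of Lemma~\ref{lem:glue}. A separable strongly convex
function with minimiser $\bar x$ satisfies~\eqref{eq:class} at $x$ whenever
$M(\bar x)\le\theta M(x)$. Since $N\le\gamma M$, it is enough that
$M(\bar x)\le\theta^2r_{k+1}$ for the minimiser of $H_k$. For $H_{2p-2}$ we have
$M(\bar x)=\gamma^5R_p$, as required. The active profile of a decoy has its
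minimiser in $[y_i,y_i+\delta R_p]$, at distance at most
$(t_i+\delta)R_p\le\gamma t_iR_p$ from $x_i^*$. The later groups contribute at
most $\gamma^5R_{p+1}<R_p$. So $M(\bar x)\le\gamma R_p$ for $H_{2p-1}$, again as
required. Finally, $H_{2P}$ is minimised at $x^*$.

Define $f$ by~\eqref{eq:f}, with one constant $A$ that is valid for all values
of the random parameters.

The sleeper of $G_p$ holds the error near $\gamma^5R_p$ until it is moved. At
that level, a decoy looks exactly like the sleeper as long as $x_i<y_i$. A
decoy pushed well beyond $y_i$ raises $M$ and makes the whole group dormant
again. The decoys can therefore be told apart from the sleeper only a few at a
time.

\subsection{What a query reveals}\label{sec:expose}
We give the method more information than the oracle does. To \emph{expose} an
index is to reveal $\omega_i$, $\sigma_i$ and its role. Let $E$ be the set of
exposed indices, and let $G_p$ be the first group whose sleeper is not exposed.
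All members of earlier groups are added to $E$ free of charge. If no such group
remains, $f$ is known.

At a query $x$, the \emph{score} of $i\in G_{p'}$ is
\[
 d_i=(|x_i|+R_{p'})/t_i .
\]
It depends neither on $\sigma_i$ nor on the role of $i$, and $|u_i|\le d_i$ for
a decoy. A \emph{round} has two stages, during which $p$ is fixed.
\begin{itemize}
\item[(a)] Let $z=\max\{\gamma^4R_p,\ \max_{i\in E}|u_i|\}$. While some
unexposed score is at least $z$, expose the unexposed index with the largest
score and update $z$.
\item[(b)] Keep $z$ fixed. Expose every remaining $i$ with
$d_i\ge e^{-\eta}z$, and every remaining $i\in G_p$ with $d_i\ge\theta^{11}z$.
\end{itemize}
If the round exposes the sleeper of $G_p$, update $p$ and start another round
at the same query. Thus $T$ queries produce at most $T+P$ rounds.

\begin{lemma}[simulation]\label{lem:germ}
If a round leaves the sleeper of $G_p$ unexposed, then the exposed data
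determine the germ of $f$ at $x$.
\end{lemma}

Appendix~\ref{app:lower} proves this lemma and then counts exposures. Apart
from a small fixed fraction of all indices, a round exposes $O(1)$ indices on
average. Finding every sleeper takes order $mP$ exposures. With
$m\asymp\Lambda/\lambda$ and $P\asymp\lambda^{-1}\log(1/\eps)$, this is the
order of $Q_*$. A simpler instance covers the case of bounded $m$.

\section{Rprop on the defect class}\label{sec:rprop}

Fix factors $0<b<1<a$ and a floor $\Delta_{\min}\ge0$. In iRprop$^-$ each
coordinate stores a step $\Delta_i>0$ and a previous sign $\bar s_i$, which is
initially $0$. On reading the sign $s_i$ of $\partial_if(x)$, it acts as
follows:
\[
 \begin{array}{llll}
 \bar s_i=0:& &x_i\gets x_i-s_i\Delta_i,&\bar s_i\gets s_i;\\
 \bar s_i=s_i:&\Delta_i\gets a\Delta_i,&x_i\gets x_i-s_i\Delta_i;&\\
 \bar s_i=-s_i:&\Delta_i\gets\max\{b\Delta_i,\Delta_{\min}\},&
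   x_i\text{ unchanged},&\bar s_i\gets0.
 \end{array}
\]
We impose no upper cap on the steps. As in~\cite{AGZG}, a zero derivative is
resolved to $\pm1$ by an arbitrary rule. The usual implementation treats exact
zeros differently; the two agree while no partial derivative vanishes at an
iterate. Write $M_k=M(x_k)$.

\subsection{The overshoot of a run}
The motion of one coordinate consists of \emph{runs}, separated by single
pauses. Within a run all steps have the same direction and grow by the factor
$a$. If the first step of a run is $h$, then
\begin{equation}\label{eq:run}
 \text{the step made after travelling a distance $t$ equals }h+(a-1)t .
\end{equation}
We measure positions from $x_i^*$, and positions and steps in units of $w_i$.
A sign $s$ at position $u$ is \emph{$B$-admissible} if $su\ge-B$.
By~\eqref{eq:band}, all signs at $x_k$ are $\theta M_k$-admissible.

Assume $a+b<2$. Let $\ell$ be the least integer with $a^\ell b\ge1$, and put
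\begin{equation}\label{eq:Gamma}
 q=a^\ell b,\qquad \Gamma=1+\frac{2(a-1)q}{q+1-a-b}.
\end{equation}
Then $q/a<1$ and $\Gamma-1\ge2(a-1)$.

\begin{lemma}[two consecutive runs]\label{lem:run}
Let $\Delta_{\min}=0$. Suppose a run has last step $D$, and let $D'$ be any step
of the next run. If the signs read from the first of these steps to the second
are $B$-admissible, then the first run ends in $[-B-D,B+D]$, and
\[
 D'\le\max\{(q/a)D,\ (\Gamma-1)B\}.
\]
\end{lemma}
\begin{proof}
Say the first run goes to the right. Its last step starts at $u\le B$ and ends
where the sign is $+1$, hence in $[-B,B+D]$. The next run therefore travels at
most $2B+D$ before the step $D'$. By~\eqref{eq:run},
\[
 D'\le2(a-1)B+(a+b-1)D .
\]
Write $D'=a^jbD$. If $j<\ell$, then $D'\le(q/a)D$. Otherwise $D\le D'/q$, and
the displayed inequality gives $D'\le(\Gamma-1)B$.
\end{proof}

\subsection{The sharp threshold}
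\begin{theorem}[defect threshold]\label{th:threshold}
Let $0<b<1<a<2-b$ and $\Delta_{\min}=0$.
\begin{itemize}
\item[\textup{(i)}] If $\theta<1/\Gamma$, then $x_k\to x^*$ for every dimension,
every $w>0$, every $f\in\MSC_w(\theta,x^*)$, and all initial points and steps.
\item[\textup{(ii)}] If $1/\Gamma<\theta<1$ and $\log a/\log b$ is irrational,
then there are an aspect $w$ and a strongly convex $f\in\MSC_w(\theta,0)$ with
Lipschitz gradient such that $\|x_k\|_\infty\to\infty$ from some initial point.
All initial steps are equal, and no partial derivative vanishes at an iterate.
\end{itemize}
\end{theorem}

For the default factors $a=6/5$ and $b=1/2$, the ratio of logarithms is
irrational, $\ell=4$ and $q=648/625$. The threshold is
\[
 1/\Gamma=2105/4697\approx0.448 .
\]
For fixed $b$ it tends to $1$ as $a\downarrow1$.

\begin{proof}[Proof of \textup{(i)}]
Choose $B\ge M_0+\max_i\Delta_i/((a-1)w_i)$, where $\Delta_i$ are the initial
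steps. We show by induction that $M_k\le\Gamma B$ and that no step exceeds
$(\Gamma-1)B$. If this holds so far, all signs have been $B$-admissible, since
$\theta\Gamma<1$. The next step is at most $(\Gamma-1)B$: use~\eqref{eq:run} in
the first run and Lemma~\ref{lem:run} in later ones. A step to the right starts
at $u\le B$ and so ends at $u\le\Gamma B$. Steps to the left are symmetric. This
closes the induction.

The steps are bounded, so every run is finite. Let $L=\limsup M_k$ and take any
$B>\theta L$. Eventually all signs are $B$-admissible. By Lemma~\ref{lem:run},
all steps are eventually at most $(\Gamma-1)B$, and all runs then end in
$[-\Gamma B,\Gamma B]$. Every later position lies between the ends of two
consecutive runs. Hence $L\le\Gamma B$. Letting $B\downarrow\theta L$ gives
$L\le\Gamma\theta L$, so $L=0$.
\end{proof}

For (ii), one coordinate is driven through a cycle in which
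Lemma~\ref{lem:run} is nearly an equality. Delayed copies of this cycle keep
some coordinate at its peak at all times, and that peak makes the wrong signs
of the others admissible. Appendix~\ref{app:rprop} constructs the cycle and a
single convex function that produces all its signs.

\subsection{Optimal complexity for badly scaled problems}
\begin{theorem}[complexity of Rprop]\label{th:rprop-rate}
Let $0\le\theta<1$ and $0<\eps\le1/2$. Put $\alpha=\delta/16$, $a=1+\alpha$ and
$b=1/2$. Start at $x_0=0$ with all steps equal to $\Delta_{\min}=\alpha\eps$. On
every instance, $M_k\le\eps$ for all $k\ge K$, where
\[
 K=O\Bigl(\delta^{-2}\log\frac W\eps\,\log\frac1\eps\Bigr).
\]
If $W\ge\delta^{-2}\eps^{-1}$, then $K=O(Q_*)$.
\end{theorem}
\begin{proof}
In normalised units the floor lies in $[\alpha\eps/W,\alpha\eps]$. By induction,
$M_k\le1$ and no step exceeds $4\alpha$. Indeed,~\eqref{eq:run} bounds the next
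step by $2\alpha+2\alpha$, and $\theta+4\alpha\le1$. A run and its pause
therefore last at most $J=2+\lfloor\log(4W/\eps)/\log a\rfloor$ iterations.

Let $R\ge\eps$. Suppose that from time $k_0$ onwards $M_k\le R$ and all steps
are at most $8\alpha R$. Each coordinate makes a step at time $k_0$ or $k_0+1$.
In every later run,~\eqref{eq:run} bounds the steps by
$4\alpha R+2\alpha R$. Such a run ends within $(\theta+6\alpha)R$ of the target.
Put $R'=(1-\delta/4)R$. Then $6\alpha R\le8\alpha R'$ and
$(\theta+6\alpha)R\le R'$. So the supposition holds for $R'$ from time $k_0+3J$
onwards, and $K=3J\lceil4\delta^{-1}\log(1/\eps)\rceil$ suffices.

Finally, $W\ge\delta^{-2}\eps^{-1}$ gives $W/\eps\le(\delta W)^2$.
\end{proof}

The parameters do not involve $W$. In the range of Theorem~\ref{th:main}, with
$n\ge Q_*$ and $W\ge\delta^{-2}\eps^{-1}$, no method with a local oracle improves
on this version of Rprop by more than a constant factor in the worst case.

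\section{Discussion and conclusions}

On the defect class in high dimension, knowledge of the aspect is worth a
factor of order $\delta^{-1}\log(1+\delta W)$. Local information beyond the
gradient signs is worth at most a constant factor. The missing aspect can be
replaced by the distance that a coordinate has travelled without a change of
sign. Multiplicative step adaptation records exactly this distance,
by~\eqref{eq:run}. Three questions remain open here.

\paragraph{Intermediate dimensions.}
For $n<Q_*$, the bounds in Theorem~\ref{th:main} differ by at most a logarithmic
factor. This factor contains $\log(1/\eps)$, so the theorem does not give the
cost per digit in fixed dimension.

\paragraph{Two-point conditions.}
Our hard functions satisfy a condition relative to one target. We do not claim
that their signs come from a contraction of the weighted norm, or that their
Hessians are diagonally dominant. These narrower classes may be easier. So may
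convex members of the class when full gradients are available.

\paragraph{Boundary cases for Rprop.}
Theorem~\ref{th:threshold} does not decide the case $\theta=1/\Gamma$. It also
does not prove sharpness when $\log a/\log b$ is rational.

\appendix

\section{Joint search for the target and the aspect}\label{app:lowdim}

\subsection*{Proof of Proposition~\ref{prop:lowdim}}
Put $\zeta=\delta\eps/16$. A \emph{candidate} is a pair $c=(z,v)$ in which
$v_i\in[1,2W]$ is a power of $1+\delta/4$, and $z_i\in\zeta v_i\mathbb Z$
satisfies $|z_i|\le2v_i$. The logarithm of the number of candidates is
$O(n\log(\log(eW)/(\delta\eps)))$. Some candidate satisfies
\[
 w_i\le v_i\le(1+\delta/4)w_i\quad\text{for all }i,\qquad M(z)\le\zeta .
\]
Call it \emph{good}.

For a good candidate, suppose that $\varrho=\|x-z\|_{\infty,v}\ge\eps/4$ and
that this maximum is attained at $i$. Then $u_i$ has the sign of $x_i-z_i$, and
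\[
 |u_i|\ge\varrho-\zeta>\theta\bigl((1+\delta/4)\varrho+\zeta\bigr)
 \ge\theta M(x),
\]
because $3\delta\varrho/4>2\zeta$. Hence $\sgn\partial_if(x)=\sgn(x_i-z_i)$.

Join two surviving candidates by an edge if their boxes
$\{x:\|x-z\|_{\infty,v}\le\eps/2\}$ are disjoint. Suppose there are $e>0$ edges.
We find a query that removes a quarter of them and keeps every good candidate.

Let $\pi_c(x)\in[0,1]$ be continuous, equal to $0$ if
$\|x-z\|_{\infty,v}\le\eps/4$ and to $1$ if $\|x-z\|_{\infty,v}\ge\eps/2$. Let
$\mathcal G_c(x)$ be the convex hull of the vectors $\sgn(x_i-z_i)\mathbf e_i$,
over the indices $i$ that attain $\|x-z\|_{\infty,v}$. The correspondence
\[
 x\longmapsto x-\frac1{2e}\sum_c\deg(c)\,\pi_c(x)\,\mathcal G_c(x)
\]
has a closed graph and nonempty convex values. It maps the cube
$[-4W-1,4W+1]^n$ into itself: a coordinate changes by at most $1$, and never
outwards when $|x_i|>4W$. By Kakutani's theorem there are $x$ and
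$g_c\in\mathcal G_c(x)$ such that
\[
 \sum_c\deg(c)\pi_c(x)g_c=0 .
\]

Query $x$, and let $s$ be the answer. Delete every candidate with $\pi_c(x)>0$
and $\langle s,g_c\rangle<1$. Good candidates survive. Take the inner product of
the last display with $s$ and use $\langle s,g_c\rangle\ge-1$. It follows that
the deleted candidates carry at least half of $\sum_c\deg(c)\pi_c(x)$. This sum
is at least $e$, since every edge has an endpoint with $\pi_c(x)=1$. The deleted
candidates thus have total degree at least $e/2$, and at least $e/4$ edges
disappear.

After the stated number of queries no edge remains. Pairwise intersecting boxes
have a common point $\hat x$. It lies in the box of a good candidate, so
$M(\hat x)\le(1+\delta/4)\eps/2+\zeta\le\eps$.\qed

\section{The lower bound: proofs}\label{app:lower}

\subsection*{Proof of Lemma~\ref{lem:glue}}
Write $f(x)=F(x,N(x))$, where $F(x,r)$ is the right-hand side of~\eqref{eq:f}
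with $r$ in place of $N$. All cutoffs equal $1$ near $x^*$, so $f\in C^\infty$.
Put $\chi_k=\chi(N/r_k)$ for $1\le k\le K$, with $\chi_0=1$ and $\chi_{K+1}=0$.
For $x\ne x^*$,
\[
 \partial_if=\sum_{k=0}^K(\chi_k-\chi_{k+1})\,\partial_iH_k+F_r\,\partial_iN .
\]
The sum is a convex combination, and its $k$-th weight is positive only if
$N>r_{k+1}$. Also $F_r\ge0$ by the choice of $A$, and $u_i\partial_iN\ge0$. This
proves~\eqref{eq:class}.

The same convex combination gives $F_{xx}\succeq I$. The chain rule and Young's
inequality then yield
\begin{equation}\label{eq:hess}
 \nabla^2f\succeq\tfrac12I+\bigl(F_{rr}-2\|F_{xr}\|_2^2\bigr)
 \nabla N\nabla N^{\top}+F_r\nabla^2N .
\end{equation}
The last term is positive semidefinite. The derivatives of $F$ involving $r$
vanish outside the compact set $\{r_K\le N\le\gamma r_1\}$. Take a smooth convex
$\Psi$ that vanishes near $0$, with $\Psi''$ compactly supported and large on
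$[r_K,\gamma r_1]$. Apply~\eqref{eq:hess} to $F+\Psi$. It shows that the Hessian
of $f+\Psi(N)$ is at least $I/2$. This Hessian is bounded, since $\nabla N$ is
bounded and $\nabla^2N=O(1/N)$.

The added term changes $\partial_if$ only where
$|u_i|\ge e^{-\eta}M>\theta M$. There $\partial_if$ already has the strict sign
of $u_i$, and the change has the same sign.\qed

\subsection*{Proof of Lemma~\ref{lem:germ}}
Let $N_E\le N$ be the function~\eqref{eq:N} with the maximum restricted to
exposed indices, and let $N_E=0$ if there are none. We show that near $x$
\begin{equation}\label{eq:known}
 f=H_0+\sum_{k=1}^{2p-1}\chi(N_E/r_k)\,(H_k-H_{k-1}-A),
\end{equation}
where every unexposed $i\in G_p$ is given the active profile $(x_i-S_p)^2/2$.
The right-hand side depends only on exposed data.

An unexposed decoy has $|u_i|\le d_i<e^{-\eta}z$. Consider an unexposed sleeper
in a group $G_{p'}$ with $\varrho:=R_{p'}/z\le\theta^{11}$. Its score is below
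$z$, so $|x_i|<\tau z-R_{p'}$. Using $W\ge2$ and $2\gamma^5-1\le\gamma^{10}$, we
obtain
\begin{equation}\label{eq:sleeper}
 \frac{|u_i|}z\le\gamma^5\varrho+\frac{1-\varrho}W+\frac\delta4
 \le\frac12+\frac{\gamma^{10}\varrho}2+\frac\delta4
 \le1-\frac\delta4<e^{-\eta}.
\end{equation}
This applies to every $p'>p$, because $z\ge\gamma^4R_p$.

\emph{Case 1: $z\ge\gamma^{11}R_p$.} Now~\eqref{eq:sleeper} covers $p'=p$ as
well. The value $z$ is the error of an exposed coordinate, so $M\ge z$. Hence
$N=N_E$ near $x$. Since $N\ge z>\gamma r_{2p-1}$, all terms with $k\ge2p-1$
vanish near $x$, and~\eqref{eq:known} holds.

\emph{Case 2: $z<\gamma^{11}R_p$.} After stage (b), every unexposed $i\in G_p$
has $d_i<R_p$. Equivalently, $|x_i|<y_i\le\delta WR_p/4$. Near $x_i$ its active
profile is therefore $(x_i-S_p)^2/2$, whatever its role. The error of the
sleeper of $G_p$ differs from $\gamma^5R_p$ by less than $\delta R_p/4$. It thus
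lies strictly between $\gamma^4R_p$ and $\gamma^6R_p$. Consequently $M\ge z$ and
$N>\gamma r_{2p}$, so all terms with $k\ge2p$ vanish near $x$.

If this sleeper's error is below $e^{-\eta}M$, then again $N=N_E$ near $x$.
Otherwise
\[
 N_E\le N\le e^{2\eta}\gamma^6R_p<r_{2p-1}.
\]
The cutoffs with $k\le2p-1$ then equal $1$ near $x$, whether they are computed
from $N$ or from $N_E$. In both situations~\eqref{eq:known} holds.\qed

\subsection*{Counting exposures}
We show that the instance of Sect.~\ref{sec:instance} forces
\begin{equation}\label{eq:count}
 T+P>2^{-18}mP .
\end{equation}
Fix the random seed of the method. The \emph{history} records the exposed
indices with their data, and the ends of the stages. By Lemma~\ref{lem:germ},
each query and the output are functions of the preceding history.

About an index that remains unexposed, a round establishes only that its score
is below a number determined by the history. Scores are strictly decreasing in
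$\omega_i$ and do not involve signs or roles. The parameter values compatible
with a history therefore form a product set. Given the history, the following
variables are independent:
\begin{itemize}
\item each unexposed $\omega_i$, uniform on a known interval $(l_i,1]$;
\item each unexposed $\sigma_i$, uniform on $\{-1,1\}$;
\item each unexposed sleeper, uniform among the unexposed members of its group.
\end{itemize}
In particular, ties between unexposed scores have probability zero.

\emph{Stage \textup{(a)}.} Call $i$ \emph{adverse} at $x$ if $\sigma_i=-1$ and
$x_i\ge0$, or if $\sigma_i=1$ and $x_i<0$. Each index exposed in this stage is
adverse with conditional probability $1/2$. An adverse decoy has $|u_i|=d_i$, so
it ends the stage. There are at most $T+P$ rounds and $P$ sleepers. The expected
total number of exposures in stages (a) is therefore at most $2(T+2P)$.

\emph{Stage \textup{(b)}.} At its start, all unexposed scores are known to be
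below $z$. Index $i$ can be exposed only if $\omega_i\le l_i+\beta_i$. Here
$\beta_i=11\lambda/\Lambda$ for $i\in G_p$ and $\beta_i=\eta/\Lambda$ otherwise,
so $\sum_i\beta_i\le12$. The conditional probability that $i$ is exposed and
$\omega_i\le127/128$ is at most $128\beta_i$. The expected number of all indices
with $\omega_i>127/128$ is $n/128$. Hence stages (b) expose at most
$n/128+1536(T+P)$ indices in expectation.

\emph{The output.} After the last query, expose in each group an index at which
$\hat x_i$ is largest. Let $X$ count these exposures together with those of
stages (a) and (b). Then
\[
 \E X\le n/128+1541(T+P).
\]
We have $S_p-R_p>WR_p/2\ge2\eps W$. So if~\eqref{eq:weak} holds, every sleeper
is now exposed.

Finally, expose all remaining indices in increasing order. Order the exposures
within each stage (b) in the same way. Let $Y_p$ be the rank of the sleeper
among the exposures of $G_p$. Until the sleeper appears, each new member of
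$G_p$ is the sleeper with probability one over the number of unexposed members.
Thus $Y_p$ is uniform on $\{1,\dots,m\}$. Free exposures occur only after the
sleeper of their group, so success implies $X\ge\sum_pY_p$.

Each $Y_p$ is at most $m/8$ with probability at most $1/8$. By Markov's
inequality, at least half of them exceed $m/8$ with probability at least $3/4$.
On that event $\sum_pY_p\ge n/16$. If~\eqref{eq:count} fails, then
$\E X\le n/64$ and $\Prob\{X\ge n/16\}\le1/4$. The probability of success is
then at most $1/2$ for every seed. Averaging over seeds contradicts the
hypothesis of Theorem~\ref{th:lower}, and~\eqref{eq:count} follows.

\subsection*{An instance without decoys}
Inequality~\eqref{eq:count} says nothing when $m$ is small. For that case we
show that, in dimension $P$ with $R_P\ge4\eps$,
\begin{equation}\label{eq:count2}
 T\ge P/71 .
\end{equation}
We use equal weights. After a dilation we may assume $W=1$ and $w=\mathbf1$.
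Put $x_p^*=\sigma_p(1-\delta\omega_p)R_p$, with $\sigma_p$ and $\omega_p$ as
before. Let $H_k$ use true profiles for $p\le k$ and dormant profiles for
$p>k$. Take $r_k=\gamma^2R_k$ and $\eta=\delta R_P/(3P)$. For $k<P$, the
minimiser of $H_k$ has error at most $R_{k+1}=\theta^2r_{k+1}$, and $H_P$ is
minimised at $x^*$. So Lemma~\ref{lem:glue} applies, with a nonrandom $A$.

If $\|x\|_\infty>2$, then $f=H_0$ near $x$ and nothing is exposed. Otherwise
use the scores $d_p=|x_p|+|x_p^*|\le3$. Run stage (a) with
$z=\max_{p\in E}|u_p|$, taking $z=0$ if $E$ is empty. Next expose every $p$ with
$d_p\ge e^{-\eta}z$. Finally, expose every remaining $p$ with
$R_p\ge\theta^3z$. There is at most one such $p$, because unexposed indices
satisfy $\theta R_p\le d_p<z$.

Now $N=N_E$ near $x$, and $N>\gamma r_p$ for every unexposed $p$. The terms
of~\eqref{eq:f} with unexposed indices thus vanish near $x$. The difference
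$H_k-H_{k-1}$ involves only $x_k^*$, so the exposed data determine the germ.

The conditional laws are as above. Stage (a) ends at the first adverse index.
The test $d_p\ge e^{-\eta}z$ examines an interval of $\omega_p$ of length at
most $3\eta/(\delta R_p)\le1/P$. Treating the indices with $\omega_p>15/16$
separately, we bound the total number $X$ of exposures by
\[
 \E X\le2T+16T+T+P/16 .
\]
Since $\eps<\theta R_P$, a successful output identifies every $\sigma_p$. If
$X<P$, this has conditional probability at most $1/2$. Success probability $2/3$
therefore requires $\Prob\{X=P\}\ge1/3$. Hence $19T+P/16\ge P/3$, which
gives~\eqref{eq:count2}.

\subsection*{Completion of the proof of Theorem~\ref{th:lower}}
Put $P_*=\lfloor\log(1/(4\eps))/(7\lambda)\rfloor$ and
$m_*=\lfloor\Lambda/\lambda\rfloor$. The hypotheses give $P_*\ge1$. Since
$\lambda\le2\delta$ and $\log(1+\delta W)\le4\Lambda$,
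\[
 Q_*=O\bigl(P_*\max\{1,m_*\}\bigr).
\]
An instance can be extended to a higher dimension by adding $x_i^2/2$ for each
new coordinate. This preserves~\eqref{eq:class} and strong convexity, and it
reveals nothing.

Take $P=\min\{n,P_*\}$ and $m=\min\{m_*,\lfloor n/P\rfloor\}$. If $m\ge2^{19}$,
then $P=P_*$, and~\eqref{eq:count} gives
\[
 T\ge2^{-19}mP\ge2^{-20}\min\{n,m_*P_*\}.
\]
If $m<2^{19}$, then $\min\{n,P_*\max\{1,m_*\}\}\le2^{19}P$,
and~\eqref{eq:count2} gives the claim. Both families have the
form~\eqref{eq:f}. Lemma~\ref{lem:glue} therefore transfers the bound for sign
queries to strongly convex functions.\qed

\section{A divergent trajectory of Rprop}\label{app:rprop}

\subsection*{Proof of Theorem~\ref{th:threshold}(ii)}
The irrationality assumption implies that $q>1$ and that $\log q/\log b$ is
irrational. Put $D=\Gamma-1$ and fix $\theta'\in(1/\Gamma,\theta)$. In all the
scalar trajectories below, the sign that causes a pause is repeated after it.
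Successive runs thus alternate in direction.

\paragraph{The climb.}
A \emph{full run} has $\ell+1$ steps. Its last step is $q$ times the last step
of the preceding run. Its \emph{launch point} is where its last step starts. If
that step is $D$, the first $\ell$ steps have total length
\[
 \frac Dq\cdot\frac{q-b}{a-1}=2+\frac Dq,
\]
by~\eqref{eq:Gamma}. Consider a sequence of full runs, infinite towards the
past, whose final step leads from $1$ to $\Gamma$. Read backwards, its launch
points are $1,\,-1,\,-1+2/q,\dots$, with alternating differences $2q^{-j}$. They
lie in $[-1,1]$ and converge to $-g$, where $g=(q-1)/(q+1)<1$. All signs of this
\emph{climb} are therefore $1$-admissible. Before its final point, it stays in
$[-1-D/q,\,1+D/q]$.

\paragraph{A growing cycle.}
Start at time $0$ at the final point $\Gamma$ of the climb, and proceed in three
stages.

First use the sign $+1$ at positions $\ge g$ and the sign $-1$ elsewhere. After
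the pause at time $0$, this is iRprop$^-$ on $(u-g)^2/2$. By part (i), the
positions tend to $g$ and the steps tend to $0$. These signs are $1$-admissible,
so by Lemma~\ref{lem:run} no step exceeds $D$. From time $2$ onwards, the
positions have modulus at most $\max\{\Gamma-bD,\,g+D\}<\Gamma$. Stop at the end
of a late run.

Next make $j_1$ runs of one step each. Then make $j_2$ full runs, the last of
them to the left. For any prescribed parities of $j_1$ and $j_2$, the numbers
$b^{j_1}q^{j_2}$ are dense in $(0,\infty)$. We can thus make the final step
equal to $\mu D$, with $\mu>1$ arbitrarily close to $1$.

Below, $o(1)$ refers to stopping the first stage later and taking $\mu$ closer
to $1$. The second stage stays within $o(1)$ of $g$. The third is a final
segment of the climb, multiplied by $-\mu$ and translated by $o(1)$. It ends at
some time $T$ at the position $-\Gamma+o(1)$.

Translate the whole trajectory $X(0),\dots,X(T)$ by $o(1)$ so that
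$X(T)=-\mu X(0)$. Extend it and its signs to all integer times by
\[
 X(l+T)=-\mu X(l),\qquad s(l+T)=-s(l).
\]
The extension obeys the update rule. For a constant $\Gamma'<\Gamma$ that does
not depend on the approximation,
\begin{equation}\label{eq:cycle}
 \begin{gathered}
 X(0)=X(1)=\Gamma+o(1),\qquad |X(l)|\le\Gamma'\quad(2\le l<T),\\
 s(l)X(l)\ge-1-o(1)\quad(0\le l<T).
 \end{gathered}
\end{equation}

\paragraph{Delayed copies.}
Put $\rho=\mu^{1/T}$. Let $\mathcal J$ be the set of $j\in\{0,\dots,T-1\}$ such
that $X$ does not pause at time $-j$. Pauses are never consecutive, so
$\mathcal J$ contains at least one of any two consecutive residues modulo $T$.
For $j\in\mathcal J$ define
\[
 x_{k,j}=\rho^jX(k-j),\qquad s_{k,j}=s(k-j).
\]
Every coordinate moves at time $0$. Take these moves as the initial steps, with
stored signs $0$. Then $(x_k)_{k\ge0}$ is the trajectory of iRprop$^-$ for the
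signs $s_k$.

Take $x^*=0$ and $w=\mathbf1$. With $l=(k-j)\bmod T$, we have
$|x_{k,j}|=\rho^{k-l}|X(l)|$. For a sufficiently fine
approximation,~\eqref{eq:cycle} gives
\[
 M_k=\begin{cases}\rho^kX(0),&k\bmod T\in\mathcal J,\\
 \rho^{k-1}X(0),&\text{otherwise},\end{cases}
 \qquad s_{k,j}x_{k,j}>-\theta'M_k .
\]
One coordinate attains $M_k$, and all others are at most $M_k/\rho$ in modulus.
Each value of $M_k$ occurs at one time or at two consecutive times.

\paragraph{The objective.}
For each such value there is a vector $y$ with $\|y\|_\infty\le\theta'M_k$ and
\[
 s_{k,j}(x_{k,j}-y_j)>0\quad\text{for all }j\in\mathcal J
\]
at the one or two times concerned. Indeed, each of these inequalities defines a
half-line that meets $[-\theta'M_k,\theta'M_k]$. If the signs at two consecutive
times differ, the coordinate has moved against the first sign, so the two
half-lines overlap. Pairwise intersecting intervals have a common point. We
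choose the vectors so that a shift of time by $T$ multiplies them by $-\mu$.

Define $N$ by~\eqref{eq:N}, with $\eta<\log\rho$ and $e^\eta\theta'\le\theta$.
Then $N(x_k)=M_k\,\E Z_1$. Hence there is a smooth periodic curve $Y$ with
$\|Y\|_\infty\le\theta'$ such that $y(r)=rY(\log r)$ takes the chosen value at
each $r=N(x_k)$. Set $f(0)=0$ and, for $x\ne0$,
\[
 f(x)=F(x,N(x)),\qquad
 F(x,r)=\tfrac12\|x\|_2^2-\langle x,y(r)\rangle+C_0r^2 .
\]
The quantities $y'(r)$, $ry''(r)$ and $\|x\|_2/N(x)$ are bounded. For large
$C_0$ we therefore have $F_r\ge0$ and $F_{rr}\ge2\|F_{xr}\|_2^2$ at $r=N(x)$.
By~\eqref{eq:hess}, $\nabla^2f\succeq I/2$ away from $0$. This Hessian is
bounded, since $F_r=O(N)$ and $\nabla^2N=O(1/N)$. Also $f(x)=O(\|x\|_2^2)$ and
$\nabla f(x)=O(\|x\|_2)$. Thus $f$ is strongly convex with Lipschitz gradient.

Finally,
\[
 \partial_jf(x)=x_j-y_j(N(x))+F_r\,\partial_jN(x),\qquad
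 |y_j(N(x))|\le\theta M(x).
\]
The term $F_r\partial_jN$ is zero or has the sign of $x_j$, so
$f\in\MSC_{\mathbf1}(\theta,0)$. At $x_k$ this term vanishes except in the
largest coordinate, where it agrees in sign with $x_j-y_j$. Hence
$\sgn\nabla f(x_k)=s_k$ for every $k$, and the iterates satisfy $M_k\to\infty$.

A positive diagonal change of variables makes the initial steps equal. It
changes the aspect and preserves all the other properties.\qed

\end{document}
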